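# THE TRUST REGION METHOD FOR KARUSH–KUHN–TUCKER SYSTEMS CAN DIVERGE ON A STRONGLY MONOTONE VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karush–Kuhn–Tucker (KKT) system of a variational inequality can be treated by minimizing the Fischer–Burmeister merit function over nonnegative multipliers. For strongly monotone problems with concave constraint functions, every stationary point of this reformulation is a solution. Qi, Qi, and Sun proved that every accumulation point of their trust region conjugate gradient method is stationary. We show that this theorem cannot be strengthened to convergence, even under Slater's condition and strong regularity. Our example has four variables, an affine map with Jacobian arbitrarily close to the identity, and an unbounded feasible set defined by five smooth concave functions. For every choice of the parameters and every bound on the preconditioners, there is an open set of starting points, with large multipliers, from which the method with zero stopping tolerance tends to infinity while the merit function stays above one. Such a set also traps steepest descent, Levenberg–Marquardt, and exact Euclidean trust region steps, provided that they have bounded length and give sufficient decrease. The multipliers are driven upward by the circulation of the map along a helical valley of the merit function.

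**Key words.** variational inequality problem, Karush–Kuhn–Tucker system, Fischer–Burmeister function, trust region method, global convergence, counterexample

**AMS subject classifications.** 65H10, 90C30, 90C33

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^1$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^2$. The variational inequality problem (VIP) defined by $F$ on $\{x\mid g(x)\ge0\}$ has the KKT system

$$L(x,z):=F(x)-\nabla g(x)z=0,\qquad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0. \tag{1}$$

The Fischer–Burmeister function [6], $\varphi(a,b):=a+b-\sqrt{a^2+b^2}$, turns (1) into an equation $\Phi(w)=0$ in $w=(x,z)$, with merit function $\Psi$:

$$\Phi(w):=\begin{pmatrix}L(x,z)\\ \phi(w)\end{pmatrix},\qquad \phi_i(w):=\varphi(g_i(x),z_i),\qquad \Psi(w):=\tfrac12\|\Phi(w)\|^2 .$$

Unconstrained minimization of $\Psi$ can fail on strongly monotone problems because the multipliers may become negative [9, 5]. Facchinei, Fischer, Kanzow, and Peng [5] therefore proposed the problem

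$$\min\ \Psi(w)\quad\text{s.t.}\quad z\ge0. \tag{2}$$

If $F$ is strongly monotone and the $g_i$ are concave, all stationary points of (2) solve (1). Line search methods for (2) appear in [5, 8]. Qi, Qi, and Sun [10] gave a trust region method based on truncated conjugate gradients (CG). They proved that its accumulation points are stationary [10, Thm. 6.5], and that it converges superlinearly if one of them is a strongly regular solution [10, Thm. 7.5].

Neither theorem says that an accumulation point exists. It is thus left open whether the method solves the strongly monotone problems that motivated (2). For strongly monotone complementarity problems the corresponding merit function has compact level sets [7]. For (1) this is false, but unbounded level sets alone do not produce a failure. Take $F(x)=x$ and $g(x)=(1-x,1+x)$. At $x=0$, $z=(b,b)$ we have $\Psi=\varphi(1,b)^2<1$ for all $b>0$. This value increases with $b$, so descent along the ray leads back to the solution.

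We show that the method can nevertheless diverge. In our example $F$ is affine and $F'$ is the identity plus an arbitrarily small skew-symmetric matrix. The $g_i$ are concave and $C^\infty$, with bounded first and second derivatives. The unique solution is strongly regular and satisfies all constraints strictly. From an open set of starting points, every subproblem is solved exactly and every step is accepted, yet $\|x^k\|\to\infty$ and $\Psi(w^k)\downarrow1$. The feasible set is unbounded. The open set depends on the parameters of the method, and its points have large multipliers. We know of no earlier example of divergence for (2) under strong monotonicity and Slater's condition.

The idea, informally, is as follows. For large multipliers, $\Psi$ is close to $\frac12\|L\|^2+\frac12\|g\|^2$. We choose concave constraints for which $\|g\|^2$ has a helical valley descending to infinity. The iterates follow this valley as long as all multipliers remain large, which requires $z^Tg(x)$ to grow fast enough. On the manifold $L=0$,

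$$d(z^Tg)=g^Tdz+F^Tdx. \tag{3}$$

The steps of the method make the first term negligible. Since $F$ is not a gradient, the second term contributes a positive amount on each turn of the helix, and we choose the pitch to obtain the required growth.

Spiral valleys are a classical obstruction to the convergence of descent methods; see Curry [4] and Absil, Mahony, and Andrews [1]. Bolte and Pauwels [2] construct many nonconvergent examples with smooth convex data. We borrow the spiral valley from this literature, together with the device of bounding path length by decrease of the function [1]. In the present setting $\Psi$ cannot be prescribed freely, and the main task is to keep the multipliers away from their bounds by means of (3).

Section 2 collects background, and section 3 defines the example. Section 4 estimates a single step in the valley. An invariant set is constructed in section 5 and applied to the method of [10] in section 6. Section 7 gives two complementary bounds on the multipliers, and section 8 concludes.

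## 2. Mathematical background.

**2.1. Notation.** Norms are Euclidean, $\|d\|_C:=\sqrt{d^TCd}$, and $\nabla g$ is the transposed Jacobian of $g$. A step is written $d=(d_x,d_z)$, and its actual reduction is

$$\mathrm{Ared}:=\Psi(w)-\Psi(w+d).$$

All problems in this paper satisfy the following assumption.

ASSUMPTION 2.1. *$F$ is strongly monotone with modulus $\mu>0$, each $g_i$ is concave, and $g(\bar x)>0$ for some $\bar x$.*

**2.2. Properties of the reformulation.** Let $D_a$ and $D_b$ be the diagonal matrices of the partial derivatives $\varphi_a$ and $\varphi_b$ at $(g_i(x),z_i)$, with zero entries where this pair is $(0,0)$. Their diagonal entries are nonnegative, and both are positive where $\phi_i\ne0$. We have $\nabla\Psi=H^T\Phi$, where

$$H:=\begin{pmatrix}M&-\nabla g\\ D_a\nabla g^T&D_b\end{pmatrix},\qquad M:=F'(x)-\sum_i z_i\nabla^2g_i(x).$$

For $z>0$, $H$ is the Jacobian of $\Phi$. For bounded $a$ and $b\to\infty$,

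$$\varphi=a+O(b^{-1}),\quad \varphi_a=1+O(b^{-1}),\quad \varphi_b=O(b^{-2}),\quad \nabla^2\varphi=O(b^{-1}). \tag{4}$$

For $z\ge0$ the map $L(\cdot,z)$ is strongly monotone with modulus $\mu$. It therefore has a unique zero $\hat x(z)$, and

$$\|x-\hat x(z)\|\le\|L(x,z)\|/\mu. \tag{5}$$

For $z>0$ the implicit function theorem gives $\hat x'=M^{-1}\nabla g$. Identity (3) holds along $x=\hat x(z)$ because $\nabla g\,z=F$ there.

The next fact is due to [5]. We include its short proof.

PROPOSITION 2.2. *Every stationary point of* (2) *solves* (1).

*Proof.* Stationarity means that $M^TL+\nabla gD_a\phi=0$ and that $\pi:=D_b\phi-\nabla g^TL$ satisfies $\pi\ge0$ and $\pi^Tz=0$. Hence

$$L^TML+\phi^TD_aD_b\phi-\pi^TD_a\phi=0.$$

If $\pi_i>0$, then $z_i=0$ and so $\phi_i\le0$. Thus $-\pi^TD_a\phi\ge0$, and the first two terms must vanish. This gives $L=0$ and $\phi=0$. □

**2.3. Steps.** Our estimates apply to the following class.

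DEFINITION 2.3. *Let $\Gamma\ge2$. A vector $d$ is a $\Gamma$-step at a point $w$ with $z>0$ if, for some $\lambda\ge0$ and $0\le\theta\le\Gamma(1+\lambda)$,*

$$(\theta H^TH+\lambda I)d=-\nabla\Psi(w),\qquad \|d\|\le\Gamma,\qquad \mathrm{Ared}\ge-\Gamma^{-1}\nabla\Psi(w)^Td. \tag{6}$$

The case $\theta=0$ is steepest descent. The case $\theta=1$ covers Levenberg–Marquardt steps with any parameter, and exact minimizers of $\|\Phi+Hd\|$ over a Euclidean ball.

## 3. Example.

Fix $\beta\in(0,1]$ and put $q:=1/10$. The variables are $x=(u,v)\in\mathbb R^3\times\mathbb R$. Let $e:=(1,1,1)^T$, let $E\in\mathbb R^{3\times2}$ have orthonormal columns orthogonal to $e$, and let $R$ be the counterclockwise rotation of $\mathbb R^2$ through $\pi/2$. Where $e^Tu>0$ we use the coordinates $t>0$ and $y\in\mathbb R^2$ given by

$$u=t(e+Ey).$$

The helix is the curve $y=p(t)$, and $\tau(t)$ will be the size of the multipliers:

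$$p(t):=\frac1{100}\begin{pmatrix}\cos\Omega t^q\\ \sin\Omega t^q\end{pmatrix},\qquad \Omega:=\frac{2\cdot10^4(2+q)}{\beta q^2},\qquad \tau(t):=\frac{t^{2+q}}q .$$

The constant $\Omega$ is chosen so that $\bar Y(t):=tp(t)$ satisfies

$$\beta\,(R\bar Y(t))^T\bar Y'(t)=2\tau'(t). \tag{7}$$

Choose convex $C^\infty$ functions $\psi$ and $\chi$ on $\mathbb R$, with bounded first and second derivatives, such that $\psi$ is positive and decreasing and

$$\psi(a)=a^{-q}\ \ (a\ge1),\qquad \chi(a)=1-\sqrt{1-a^2}\ \ (|a|\le\tfrac12).$$

They are obtained by cutting off the second derivatives of these formulas and integrating twice. Put

$$P(u):=\sum_{j=1}^3\psi(u_j),\qquad N(u):=\frac9{10}P(u)^2+\frac12\sum_{j=1}^3\psi(u_j)^2,\qquad \bar v(u):=\frac45P(u).$$

Let $\zeta_1:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$, and one on $[2,\infty)$. Let $\zeta_2:\mathbb R^2\to[0,1]$ be smooth, one for $\|y\|\le1/3$, and zero for $\|y\|\ge1/2$. For a large constant $T_1$ define

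$$W(u):=\zeta_1(t/T_1)\,\zeta_2(y)\left(t^{-1}+t^{-1/2}\|y-p(t)\|^2\right),\qquad c(u):=\chi\big(\sqrt{N(u)-W(u)}\big),$$

with $W:=0$ where $e^Tu\le0$. The constraint functions are

$$g_j:=v-P(u)-\psi(u_j)\ \ (j=1,2,3),\qquad g_4:=1-c(u)-v,\qquad g_5:=1-c(u)+v. \tag{8}$$

LEMMA 3.1. *If $T_1$ is large enough, the functions* (8) *are well defined, concave, and $C^\infty$, with bounded first and second derivatives. For $t\ge2T_1$ and $\|y\|\le1/3$,*

$$\nabla^iP=O(t^{-q-i}),\qquad \nabla^ic=O(t^{-2q-i})\qquad(0\le i\le3), \tag{9}$$

$$\tfrac12\|g(x)\|^2=1+t^{-1}+t^{-1/2}\|y-p(t)\|^2+\tfrac52(v-\bar v(u))^2. \tag{10}$$

*Proof.* Since $\psi$ is positive and convex, $N$ is convex and $\nabla^2N\succeq\mathrm{diag}(\psi'(u_j)^2)$. For $t\ge T_1$ and $\|y\|\le1/2$ we have $t/2\le u_j\le3t/2$. In this region $N$ is of exact order $t^{-2q}$, and

$$\nabla^2N\succeq c_0t^{-2-2q}I,\qquad \nabla^iN=O(t^{-2q-i}),\qquad \nabla^iW=O(t^{-1/2-i+iq}),$$

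with $c_0>0$ and all constants independent of $T_1$. Note that $(2+i)q<1/2$ for $i\le2$, with equality for $i=3$. For large $T_1$ it follows that $N-W$ is positive and convex on $\mathbb R^3$, and that the support of $W$ lies in $\{N<1/8\}$.

On $\{N<1/4\}$ we have $c=1-\sqrt{1-(N-W)}$, an increasing convex function of $N-W$. This formula also gives (9). On $\{N>1/8\}$ we have $c=\chi(\sqrt N)$. Here $\sqrt N$ is convex, being a norm of $(\psi(u_j))_j$ that is monotone on the nonnegative orthant, and $\chi$ is increasing on $[0,\infty)$. Hence $\nabla^2c\succeq0$ on both open sets. The two formulas also show that $\nabla c$ and $\nabla^2c$ are bounded.

Finally, expanding the squares gives $\frac12\|g\|^2=\frac52(v-\bar v)^2+N+(1-c)^2$. In the stated region $(1-c)^2=1-N+W$, which proves (10). □

Fix such a $T_1$. Choose $T_*$ so large that $x^*:=(T_*e,\frac12)$ satisfies $g(x^*)>0$, and set

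$$F(x):=x-x^*+\beta\,(ERE^Tu,\ 0). \tag{11}$$

PROPOSITION 3.2. *The data* (8), (11) *satisfy Assumption* 2.1 *with $\mu=1$, and $\|F'-I\|=\beta$. The point $w^*=(x^*,0)$ is the only solution of* (1) *and the only stationary point of* (2). *It is strongly regular.*

*Proof.* The matrix $ERE^T$ is skew-symmetric with norm one, and $F(x^*)=0$. Thus $x^*$ is the unique solution of the VIP, and $g(x^*)>0$ forces $z=0$. Proposition 2.2 excludes other stationary points. Near $w^*$ the map $\Phi$ is smooth. At $w^*$ we have $D_a=0$ and $D_b=I$, so its Jacobian is nonsingular. This is equivalent to strong regularity [10, Prop. 2.1]. □

## 4. Steps in the valley.

In sections 4–6 we fix $\Gamma$ and let $T$ be sufficiently large. Constants in $O(\cdot)$ depend only on the example and on $\Gamma$, and $o(1)$ tends to zero uniformly as $T\to\infty$. We write $\tau$ for $\tau(t)$.

With $S:=z_1+z_2+z_3$, the components of $L$ are

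$$L_j=F_j+\psi'(u_j)(z_j+S)+(z_4+z_5)\partial_jc\ \ (j\le3),\qquad L_4=v-\tfrac12-S+z_4-z_5. \tag{12}$$

The first three do not involve $v$. Thus $M=\mathrm{diag}(M_u,1)$, with $\|M_u^{-1}\|\le1$ for $z\ge0$.

Suppose that $t\ge T/2$ and $\|y\|\le1/4$. For any $(b_u,b_v)\in\mathbb R^3\times\mathbb R$,

$$\nabla g(x)\tilde z=(b_u,b_v)\quad\text{has a solution with}\quad\|\tilde z\|=O(t^{1+q}\|b_u\|+|b_v|). \tag{13}$$

To see this, impose $\tilde z_4+\tilde z_5=0$. The first three equations then determine $\tilde z_1,\tilde z_2,\tilde z_3$, and the last determines $\tilde z_5-\tilde z_4$.

LEMMA 4.1. *Suppose that $t\ge T/2$, $y=p(t)+o(1)$, $v=o(1)$, $L=o(1)$, $z=O(\tau)$, and $|z^Tg(x)-2\tau|\le0.6\tau$. Then $\tau/10<z_i<2\tau$ for all $i$.*

*Proof.* By (9) and (12),

$$(z_j+S)/\tau=\big(1+(Ey+\beta ERy)_j\big)\big(1+(Ey)_j\big)^{1+q}+o(1)\in[0.97,1.03].$$

Summing over $j$ gives $S/\tau\in[0.72,0.78]$, so $z_j/\tau\in[0.19,0.31]$ for $j\le3$. Since $g=(0,0,0,1,1)^T+o(1)$, we have $(z_4+z_5)/\tau\in[1.39,2.61]$. Together with $z_4-z_5=S+O(1)$, this gives the bounds for $z_4$ and $z_5$. □

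Define

$$\mathcal W_T:=\{w\mid t\ge T/2,\ \|y\|\le1/4,\ |v|\le\Gamma+1,\ \tau/20\le z_i\le3\tau\text{ for all }i\}.$$

On this set $\Phi$ and $H$ are bounded. By (10),

$$\Psi=1+t^{-1}+Q+\Xi,\qquad Q:=\tfrac12\|L\|^2+\tfrac52(v-\bar v)^2+t^{-1/2}\|y-p\|^2, \tag{14}$$

where $\Xi:=\frac12\sum_i(\varphi(g_i,z_i)^2-g_i^2)$. Regard $\Xi$ as a function of $(g,z)$. By (4), both $\Xi$ and $\nabla_g\Xi$ are $O(\tau^{-1})$, while $\nabla_z\Xi=O(\tau^{-2})$. In particular $\Psi>1$ on $\mathcal W_T$, and

$$s(w):=\frac1{\Psi(w)-1}\le t+1. \tag{15}$$

Call $w\in\mathcal W_T$ a *valley point* if $\Psi(w)<1+5/t$. At such a point (14) gives

$$\|L\|=O(t^{-1/2}),\qquad v-\bar v=O(t^{-1/2}),\qquad \|y-p\|=O(t^{-1/4}). \tag{16}$$

Differentiating (10) and using (16), we find that $\nabla g\,g$ has $u$-part $O(t^{q-7/4}+t^{-3/2-q})$ and $v$-part $O(t^{-1/2})$. By (13) there is therefore a vector $\bar g$ with

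$$\nabla g(x)\,\bar g=0,\qquad \bar g=g(x)+O(t^{-1/2}). \tag{17}$$

We next exhibit two descent directions. Both move toward the floor of the valley, and the one with $j=1$ also moves along it.

LEMMA 4.2. *Put $\ell_0:=t^{7/4+q}$ and $\ell_1:=t^{2+2q}$. At every valley point and for each $j\in\{0,1\}$, there is a vector $\omega$ with*

$$\|\omega\|=O(\ell_j),\qquad \|H\omega\|=O(1),\qquad \nabla\Psi^T\omega\le-2Q-j/t+O(t^{-2}).$$

*Proof.* Dots denote derivatives in the direction $\omega=(\dot u,\dot v,\dot z)$. Define $\dot u$ and $\dot v$ by

$$\dot t=jt,\qquad \dot y=jtp'(t)-(y-p),\qquad \dot v=\nabla\bar v^T\dot u-(v-\bar v).$$

Then $\|\dot u\|=O(t^{3/4})$ if $j=0$, and $\|\dot u\|=O(t^{1+q})$ if $j=1$. In both cases $\dot v$ and $\dot g$ are $O(1)$. Use (13) to solve $\nabla g\,\dot z=M\dot x+L$. This gives $\|\omega\|=O(\ell_j)$ and $\dot L=-L$, so

$$H\omega=(-L,\ D_a\dot g+D_b\dot z)=O(1).$$

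The derivatives of $L$, $v-\bar v$, and $y-p$ are their own negatives, and $\dot t\ge0$. Hence $\dot Q\le-2Q$. Finally, $\dot\Xi=O(\tau^{-1}+\ell_1\tau^{-2})=O(t^{-2})$, and (14) proves the last assertion. □

LEMMA 4.3. *Let $d$ be a $\Gamma$-step at a valley point. Then the following hold:*

(i) $\|d\|=O(t^{3+2q}\,\mathrm{Ared})$.

(ii) *If $Q\ge1/(2t)$, then* $\|d\|=O(t^{11/4+q}\,\mathrm{Ared})$.

(iii) $|g(x)^Td_z|=O(t^{5/2+2q}\,\mathrm{Ared})$.

*Proof.* Let $K:=\theta H^TH+\lambda I$. By (6),

$$\Gamma\,\mathrm{Ared}\ge d^TKd\ge\lambda\|d\|^2.$$

Take $\omega$ from Lemma 4.2, with $j=1$ for (i) and (iii), and $j=0$ for (ii). In each case $d^TK\omega=-\nabla\Psi^T\omega\ge1/(2t)$ and $\omega^TK\omega=O(1+\lambda\ell_j^2)$. The Cauchy–Schwarz inequality yields

$$t^{-2}=O\big((1+\lambda\ell_j^2)\,\mathrm{Ared}\big). \tag{18}$$

If $\lambda\ell_j^2\le1$, then $\|d\|\le\Gamma=O(t^2\mathrm{Ared})$, which implies the assertion in question. Otherwise (18) gives $1/\lambda=O(t^2\ell_j^2\mathrm{Ared})$. Consequently,

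$$\|d\|\le(\Gamma\,\mathrm{Ared}/\lambda)^{1/2}=O(t\ell_j\,\mathrm{Ared}),$$

and (i) and (ii) follow.

It remains to prove (iii) in the latter case. We have $d=-H^T(\theta HH^T+\lambda I)^{-1}\Phi$. By (4) and (17), $H(0,\bar g)=(0,D_b\bar g)=O(\tau^{-2})$. Therefore

$$|\bar g^Td_z|=O(\tau^{-2}/\lambda)=O(t^{2+2q}\,\mathrm{Ared}).$$

Adding the term $(g-\bar g)^Td_z=O(t^{-1/2}\|d\|)$ and using (i) proves (iii). □

## 5. Invariant set.

Write $\hat x(z)=(\hat u,\hat v)$, and put

$$\hat t:=e^T\hat u/3,\qquad Y:=E^T\hat u,\qquad \bar Y:=\bar Y(\hat t),\qquad \xi:=Y-\bar Y.$$

At valley points, (5) and (16) give $\|\hat x-x\|=O(t^{-1/2})$, so $|\hat t-t|\le1$. The quantity that the steps nearly conserve is

$$\Lambda(z):=z^Tg(\hat x)-2\tau(\hat t)-\tfrac12\|\hat x-x^*\|^2-\beta(R\bar Y)^T\xi.$$

Its last two terms are $O(t^2)$. Hence at valley points

$$z^Tg(x)=2\tau+\Lambda(z)+o(\tau). \tag{19}$$

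LEMMA 5.1. *If $d$ is a $\Gamma$-step at $w$, and both $w$ and $w+d$ are valley points, then*

$$|\hat t(z+d_z)-\hat t(z)|=O(t^{-1-q}\|d\|),\qquad |\Lambda(z+d_z)-\Lambda(z)|=O(t^{11/4+2q}\,\mathrm{Ared}).$$

*Proof.* Follow the segment $z+hd_z$, $0\le h\le1$, and let dots denote derivatives in $h$. At the fixed point $u$, the first three components of $L$ change by $O(t^{-1-q})$ along this segment. Strong monotonicity in $u$ and (16) give $\|\hat u-u\|=O(t^{-1/2})$ throughout. Hence

$$\dot{\hat u}=M_u^{-1}\nabla_ug\,d_z=O(t^{-1-q}\|d\|),$$

which proves the first assertion. Since $\bar Y'(t)=O(t^q)$, we also obtain

$$\xi=O(t^{3/4}),\qquad \|\dot Y\|+\|\dot{\bar Y}\|=O(t^{-1}\|d\|). \tag{20}$$

By (12), $\hat v$ is affine in $h$. At both endpoints it equals $\bar v(u)+O(t^{-1/2})$, by (5), (9), and (16). Thus $g(\hat x)=g(x)+O(t^{-1/2})$ on the whole segment.

By (3) and (11),

$$\frac{d}{dh}\Big((z+hd_z)^Tg(\hat x)-\tfrac12\|\hat x-x^*\|^2\Big)=g(\hat x)^Td_z+\beta(RY)^T\dot Y.$$

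Since $Y=\bar Y+\xi$ and $R^T=-R$,

$$(RY)^T\dot Y=(R\bar Y)^T\dot{\bar Y}+\frac d{dh}\big((R\bar Y)^T\xi\big)+(R\xi)^T(\dot Y+\dot{\bar Y}).$$

Combining these identities with (7), and then using (20), we get

$$\dot\Lambda=g(\hat x)^Td_z+\beta(R\xi)^T(\dot Y+\dot{\bar Y})=g(x)^Td_z+O(t^{-1/4}\|d\|).$$

Parts (i) and (iii) of Lemma 4.3 complete the proof. □

Let $\mathcal U_T$ be the set of valley points at which

$$s>T-1,\qquad \hat t<3s,\qquad |\Lambda(z)|<\tfrac12\tau(s). \tag{21}$$

THEOREM 5.2. *For every $\Gamma\ge2$ and all sufficiently large $T$, the set $\mathcal U_T$ is nonempty and open, and $\Psi>1$ on it. If $w\in\mathcal U_T$ and $d$ is a $\Gamma$-step at $w$, then $w+d\in\mathcal U_T$.*

*Proof.* Let $w\in\mathcal U_T$. By (15), (16), (19), and (21), Lemma 4.1 applies. Therefore

$$t>T-2,\qquad \|y\|=\tfrac1{100}+o(1),\qquad v=o(1),\qquad \tau/10<z_i<2\tau. \tag{22}$$

It follows that the closed ball of radius $\Gamma$ about $w$ lies in $\mathcal W_T$. The remaining conditions defining $\mathcal U_T$ are strict, so $\mathcal U_T$ is open.

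To find a point in it, take $t=T$, $y=p(T)$, and $v=\bar v(u)$. By (13), the equation $L=0$ has a solution $z=O(\tau)$. The derivation of (17) used only the last two bounds in (16), so it applies at this $x$. As $\bar g^Tg=2+o(1)$, adding an $O(\tau)$ multiple of $\bar g$ to $z$ achieves $\Lambda(z)=0$ while keeping $\hat x(z)=x$. Lemma 4.1 shows that $(x,z)\in\mathcal W_T$. Since $Q=0$, (14) gives $s=T+o(1)$. Thus $(x,z)\in\mathcal U_T$.

Now let $d$ be a $\Gamma$-step at $w\in\mathcal U_T$, and mark quantities at $w+d$ by a subscript $+$. We know that $w_+\in\mathcal W_T$, and

$$\Psi(w_+)-1\le1/s<3/\hat t<5/t_+.$$

So $w_+$ is a valley point, and $s_+\ge s>T-1$. Since $s_+-s=ss_+\mathrm{Ared}$ and $s>\hat t/3$,

$$t^2\,\mathrm{Ared}=O(s_+-s),\qquad t^{3+q}\,\mathrm{Ared}=O\big(\tau(s_+)-\tau(s)\big). \tag{23}$$

We check the second condition in (21). If $\hat t\le2s$, Lemma 5.1 gives $\hat t_+\le2s+1<3s_+$. If $\hat t>2s$, then (14) gives $Q\ge1/(2t)$. Lemma 4.3(ii), Lemma 5.1, and (23) then yield

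$$|\hat t_+-\hat t|=O(t^{7/4}\mathrm{Ared})=O(t^{-1/4})(s_+-s),$$

so again $\hat t_+<3s_+$.

For the third condition, Lemma 5.1 and (23) give

$$|\Lambda(z_+)-\Lambda(z)|=O(t^{q-1/4})\big(\tau(s_+)-\tau(s)\big)\le\tfrac12\big(\tau(s_+)-\tau(s)\big),$$

because $q<1/4$. Hence $|\Lambda(z_+)|<\frac12\tau(s_+)$. □

## 6. Divergence.

We recall how Algorithm 5.1 of [10] acts when all multipliers are large. Its data include a threshold $\delta>0$, radii $\Delta_0,\Delta_{\min}>0$, and a continuous forcing function $\rho$ that is positive away from zero. Its positive definite preconditioners satisfy $\|C_k\|\le\bar\kappa$, which is part of condition (13) of [10]. As in the analysis there, the stopping tolerances are zero and arithmetic is exact.

If $z_i^k>\delta$ for all $i$, the estimated active set is empty and the two trial steps of the algorithm coincide. The algorithm then stops only if $\nabla\Psi(w^k)=0$. Its model at $w=w^k$ is

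$$m(d):=\nabla\Psi(w)^Td+\tfrac12d^T(H^TH+\sigma I)d, \tag{24}$$

with $\sigma=\rho(\Psi(w^k))$. Let $\bar d$ be the unconstrained minimizer of $m$. We use two facts.

(a) If $\|\bar d\|_{C_k}<\Delta_k$ and $z^k+\bar d_z\ge0$, the truncated CG method returns $\bar d$ [10, Prop. 4.2 and Alg. 4.1].

(b) If in addition $\Psi(w^k+\bar d)\le\Psi(w^k)+m(\bar d)$, the reduction ratio is at least one. Every branch of step (S.5) of the algorithm then sets $w^{k+1}=w^k+\bar d$ and $\Delta_{k+1}\ge\Delta_{\min}$.

LEMMA 6.1. *Let $w\in\mathcal U_T$, let $\sigma\ge1/\Gamma$, and let $\bar d$ minimize* (24). *Then $\|\bar d\|=O(t^{-1/2})$ and $z+\bar d_z>0$. For every $\eta\in(0,1]$,*

$$\Psi(w+\eta\bar d)\le\Psi(w)+m(\eta\bar d),$$

*and $\eta\bar d$ is a $\Gamma$-step.*

*Proof.* By (4), (16), and (17), $\nabla\Psi=H^T\Phi=O(t^{-1/2})$. Hence $\|\bar d\|\le\Gamma\|\nabla\Psi\|=O(t^{-1/2})$, and (22) gives $z+\bar d_z>0$.

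By (4), (9), and $z=O(\tau)$, all second derivatives of $\Phi$ are $O(1/t)$ on $\mathcal W_T$. For $d=\eta\bar d$ and large $T$, it follows that

$$\Psi(w+d)=\tfrac12\|\Phi+Hd\|^2+O(\|d\|^2/t)\le\Psi(w)+m(d).$$

Moreover, $m(d)=(1-\eta/2)\nabla\Psi^Td\le\frac12\nabla\Psi^Td$. Thus (6) holds with $\theta=1/\eta$ and $\lambda=\sigma/\eta$. □

We can now prove the main result.

THEOREM 6.2. *Let $\beta\in(0,1]$, and let $F$ and $g$ be given by* (11) *and* (8). *Fix the parameters of Algorithm* 5.1 *of* [10], *with zero stopping tolerance, together with a forcing function and a bound $\bar\kappa$ on the preconditioners. There is a nonempty open set of starting points with $z^0>0$ from which the algorithm generates an infinite sequence with the following properties:*

(i) *Every subproblem is solved exactly, and every step is accepted.*

(ii) *$\Psi(w^k)$ decreases to $1$.*

(iii) *$\|x^k\|\ge c_1k^{1/6}$ for some $c_1>0$, and $z_i^k\to\infty$ for every $i$.*

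*Proof.* Choose $\Gamma\ge2$ with $1/\Gamma\le\rho\le\Gamma$ on $[1,2]$. Take $T$ so large that Theorem 5.2 and Lemma 6.1 hold and that, on $\mathcal U_T$,

$$\Psi<2,\qquad \min_iz_i>\delta,\qquad \sqrt{\bar\kappa}\,\|\bar d\|<\min\{\Delta_0,\Delta_{\min}\}.$$

Let $w^0\in\mathcal U_T$. Suppose that $w^k\in\mathcal U_T$ and $\Delta_k\ge\min\{\Delta_0,\Delta_{\min}\}$. Lemma 4.2 shows that $\nabla\Psi(w^k)\ne0$. By Lemma 6.1 and facts (a) and (b), the algorithm takes the $\Gamma$-step $\bar d$, and $\Delta_{k+1}\ge\Delta_{\min}$. Theorem 5.2 gives $w^{k+1}\in\mathcal U_T$. This proves (i) by induction.

Put $s_k:=s(w^k)$. Since $\lambda=\sigma\le\Gamma$, (18) with $j=1$ bounds $\mathrm{Ared}$ below by a positive multiple of $t^{-6-4q}$. On $\mathcal U_T$ the quantities $s$ and $t$ are comparable. Hence, for some $c_2>0$,

$$s_{k+1}-s_k\ge c_2s_k^{-4-4q},\qquad\text{and so}\qquad s_{k+1}^6-s_k^6\ge6c_2.$$

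Statements (ii) and (iii) now follow from $\Psi=1+1/s$, $\|x\|\ge t\ge s-1$, and (22). □

*Remarks.* The quadratic subproblem of [5] minimizes (24) subject to $z+d_z\ge0$. On $\mathcal U_T$, with $\sigma\ge1/\Gamma$, its solution is $\bar d$. Lemma 6.1 and Theorem 5.2 show that no rule choosing steplengths in $(0,1]$ along these directions can leave $\mathcal U_T$.

Theorem 5.2 also allows $\lambda$ to be arbitrarily small. Letting the regularization tend to zero therefore does not help, as long as the steps satisfy the length and decrease conditions in (6).

## 7. Bounds on the multipliers.

The skew-symmetric part of $F'$ in the example may be arbitrarily small. Our first complement shows that it cannot be zero in an example of the same kind, with full regularized steps and all multipliers tending to infinity.

PROPOSITION 7.1. *Let Assumption* 2.1 *hold, with $F=\nabla f$ and $\nabla g$ bounded. Let $\{w^k\}$, with $z^k>0$, be generated by $\Gamma$-steps having $\theta=1$ and $1/\Gamma\le\lambda\le\Gamma$. Then $\min_iz_i^k$ does not tend to infinity.*

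*Proof.* Suppose that it does. Since $\Psi(w^k)$ is bounded and $|\varphi(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$, eventually $|g_i(x^k)|\le z_i^k$ for all $i$. For $|a|\le b$ we have

$$|a-\varphi_a\varphi|=O\big(\sqrt{\varphi_a\varphi_b}\,|\varphi|\big). \tag{25}$$

Indeed, by homogeneity we may take $b=1$. The left side is then $O(a^2)$, while $\sqrt{\varphi_a\varphi_b}\,|\varphi|$ is at least a positive multiple of $a^2$.

Consider one of these later steps. By (6), $\|d\|^2+\|Hd\|^2=O(\mathrm{Ared})$. Put $(\tilde L,\tilde\phi):=\Phi+Hd$, so that $H^T(\tilde L,\tilde\phi)=-\lambda d$. Taking the inner product with $(\tilde L,D_a\tilde\phi)$ gives

$$X^2:=\tilde L^TM\tilde L+\tilde\phi^TD_aD_b\tilde\phi=-\lambda\big(d_x^T\tilde L+d_z^TD_a\tilde\phi\big),$$

where we take $X\ge0$. From (5), (25), and the bound on $\nabla g$,

$$g(\hat x(z+d_z))=D_a\tilde\phi+O\big(X+\sqrt{\mathrm{Ared}}\big).$$

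Let $\Theta(z):=\max_x\{z^Tg(x)-f(x)\}$, whose maximizer is $\hat x(z)$. Then

$$\Theta(z+d_z)-\Theta(z)\le g(\hat x(z+d_z))^Td_z\le-X^2/\Gamma+O\big(X\sqrt{\mathrm{Ared}}+\mathrm{Ared}\big)\le O(\mathrm{Ared}).$$

The reductions are summable, so $\Theta(z^k)$ is bounded above. This contradicts $\Theta(z^k)\ge g(\bar x)^Tz^k-f(\bar x)\to\infty$. □

The experiments in [10] replace $\varphi$ by the penalized function $\alpha\varphi(a,b)+(1-\alpha)a_+b_+$ of Chen, Chen, and Kanzow [3], where $a_+:=\max\{a,0\}$. The level set argument for that function in complementarity problems carries over to (1).

PROPOSITION 7.2. *Under Assumption* 2.1, *the merit function built from the penalized function with $0<\alpha<1$ has compact level sets in $\{z\ge0\}$.*

*Proof.* Where $g_i(x)\ge0$, both terms of the penalized function are nonnegative. Hence $\|L\|$ and $z^Tg(x)$ are bounded above on a level set. Concavity and strong monotonicity give

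$$z^Tg(\bar x)\le z^Tg(x)+(F(x)-L)^T(\bar x-x)\le z^Tg(x)+(\|F(\bar x)\|+\|L\|)\|x-\bar x\|-\mu\|x-\bar x\|^2.$$

Since $g(\bar x)>0$, this bounds both $x$ and $z$. □

## 8. Conclusions.

Nonnegative multipliers remove the spurious stationary points of the Fischer–Burmeister reformulation, but they do not guarantee that the trust region method of [10] solves a strongly monotone VIP. Its iterates may have no accumulation point, even when Slater's condition holds and the unique solution is strongly regular. The penalization used in the implementation of [10] excludes this behavior by making the level sets compact.

Our example uses an unbounded feasible set, nonanalytic constraints, and a nonsymmetric map. It does not decide whether the method can diverge under Assumption 2.1 on compact feasible sets, for polynomial data, or for optimization problems beyond the setting of Proposition 7.1.
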